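# Exactly optimal predictive control with smooth terminal costs: a horizon threshold for regular analytic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Performance bounds for predictive control with a trained terminal cost usually depend on how well the optimal cost is approximated. In nonconvex problems the optimal cost may have kinks, so that no smooth approximant is exact and polynomials converge slowly. This work determines a prediction horizon that removes this limitation. It treats analytic discrete-time problems whose optimality conditions can be solved uniquely and regularly forward in time, on a level set where the optimal cost is continuous. Suppose that, along optimal trajectories, the constraints are inactive after $N_0$ steps and the linearization is then controllable in $\nu$ steps. Then one $C^\infty$ terminal cost makes the controller exactly optimal for all horizons $N\ge N_0+\nu$. Given an initial approximant of fixed accuracy and a Taylor polynomial at the origin, a modified value iteration trains polynomial terminal costs whose closed-loop loss is exponentially small in the degree. The number $\nu$ cannot be lowered. Every feedback linearizable plant with controllability index $\nu\ge2$ admits such a problem, with $N_0=0$, on which all shorter horizons lose at least an inverse power of the $C^2$ norm of the terminal cost.

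## I. Introduction

A predictive controller replaces an infinite-horizon control problem by a sequence of short ones, in which a terminal cost stands for the omitted future. With the optimal cost $V$ as terminal cost, every horizon is optimal. In practice the terminal cost is a smooth parametric function, and the designer has to decide how much to ask of this function and how much of the horizon.

Classical constructions approximate $V$ near the origin by a quadratic form [2] or a Taylor polynomial [3]. Kunisch and Pfeiffer [4] showed that the loss under a Taylor terminal cost decays exponentially in the horizon, at a rate that grows with the order. Their result concerns small initial states and sufficiently long horizons. General terminal costs are analyzed in [5].

Approximate dynamic programming trains the approximant on a state domain instead [6]. Beckenbach and Streif [1] use the result as terminal cost and relate stability and performance to a uniform bound on the training errors; see also [7]. They report that their certified horizon is very long and that their error bound fails on a larger training domain. Large domains also bring a structural difficulty. Where two optimal maneuvers tie, $V$ typically has a kink, as in pendulum swing-up [8]. Smooth and polynomial designs can still converge [9], [10], but the uniform polynomial approximation error cannot decay exponentially.

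This raises the question of how much prediction is needed before the kinks no longer matter. Two known facts point to an answer. In continuous time, and under suitable hypotheses, the value function is smooth near optimal trajectories [11], [12]. Moreover, a terminal cost can be increased at states where no optimal prediction ends without changing the optimal value [13]. In discrete time, however, optimal trajectories may stay on a kink for several steps. Also, only the first predicted input is applied, so a controller might act optimally while its later predictions are wrong. A lower bound on the horizon has to account for this freedom.

This work identifies the controllability index as the relevant threshold. Section II states the assumptions: analytic data, forward solvability of the optimality conditions, continuity of $V$ on a level set, and controllability in $\nu$ steps once constraints have become inactive after $N_0$ steps. Under these assumptions, Section III proves three results.

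- From the horizon $N_0+\nu$ on, a smooth terminal cost gives exact optimality (Theorem 1).
- At these horizons, value iteration from a coarse initial approximant and a local Taylor polynomial reaches relative loss $\varepsilon$ with $O(\log^n(1/\varepsilon))$ weights and samples, where $n$ is the state dimension (Theorem 2).
- Every feedback linearizable plant with index $\nu\ge2$ has a problem with $N_0=0$ on which both conclusions fail at all shorter horizons. No $C^2$ terminal cost is then exact, and uniformly bounded polynomials converge at most algebraically (Theorem 3).

Section IV checks the assumptions for the example of [1].

## II. Problem Setup and Preliminaries

Consider
$$x(k+1)=f(x(k),u(k))\tag{1}$$
with stage cost $l$ and compact constraint sets $\mathbb X\subset\mathbb R^n$, $\mathbb U\subset\mathbb R^m$ that contain the origin in their interiors. After scaling, $\mathbb X\subset\mathbb B:=[-1,1]^n$.

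**Assumption 1.** The maps $f,l$ are real analytic near $\mathbb X\times\mathbb U$ and vanish at the origin. For some $\alpha>0$, $l(x,u)\ge\alpha(|x|^2+|u|^2)$ on $\mathbb X\times\mathbb U$.

A *trajectory* is a sequence $z=(x(k),u(k))_{k\ge0}$ in $\mathbb X\times\mathbb U$ satisfying (1). Its cost is $J(z)=\sum_k l(x(k),u(k))$. Let $V(x)\in[0,\infty]$ be the least cost from $x$. By compactness and Fatou's lemma, $V$ is lower semicontinuous and finite values are attained. Fix $\beta>0$ and put
$$\mathbb X_\beta:=\{x:V(x)\le\beta\},\qquad \bar V:=\min\{V,\beta+1\}.$$

For a continuous terminal cost $V_f$, the controller solves
$$\mathcal V_N(x):=\min\ \sum_{k=0}^{N-1}l(x(k),u(k))+V_f(x(N))\tag{2}$$
subject to (1), $x(0)=x$, $x(k)\in\mathbb X$ and $u(k)\in\mathbb U$. It applies the first input $\kappa_N(x)$ of an arbitrary global minimizer. The closed-loop cost is denoted by $J(x,\kappa_N)$.

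Let $H(x,u,\lambda):=l(x,u)+\lambda^\top f(x,u)$.

**Assumption 2.** For all $x\in\mathbb X$ and $\lambda\in\mathbb R^n$, the equation
$$\nabla_{(x,u)}H(x,u,\lambda^+)=(\lambda,0)\tag{3}$$
has at most one solution $(u,\lambda^+)\in\mathbb U\times\mathbb R^n$. At a solution, its Jacobian with respect to $(u,\lambda^+)$ is nonsingular.

This is a version of the twist condition of discrete variational problems [14]. It holds if $f=f_a(x)+Bu$ with $Df_a$ invertible and $l=Q(x)+u^\top Ru$ with $R\succ0$. Convexity of $Q$ is not required.

**Assumption 3.** The restriction of $V$ to $\mathbb X_\beta$ is continuous. There are $N_0\ge0$ and $\nu\ge1$ such that, along every optimal trajectory starting in $\mathbb X_\beta$:

i) $(x(k),u(k))\in\operatorname{int}(\mathbb X\times\mathbb U)$ for all $k\ge N_0$;

ii) the linearization $(A_k,B_k)$ of (1) can be steered from zero at time $N_0$ to any state at time $N_0+\nu$.

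Put $\underline N:=N_0+\nu$. Let $\mathbb X_f$ be the set of all states $x(k)$, $k\ge\underline N$, on these trajectories. This set serves the analysis only and is not imposed in (2).

**Remark 1.** Call (1) *feedback linearizable with index $\nu$* if, near the origin, an analytic diffeomorphism $(x,u)\mapsto(\phi(x),\psi(x,u))$ fixing the origin turns it into a controllable linear system with $\operatorname{rank}B=m$ and controllability index $\nu$. If this transformation covers $\mathbb X\times\mathbb U$, then ii) holds along all trajectories, with $\nu\le n$ independent of $l$ and $\beta$. If $N_0=0$, continuity of $V$ follows from i) and ii), by Step 1 of the proof of Proposition 3.

### A. Approximate Dynamic Programming

The scheme below differs from that of [1] mainly in its fitting step, which must keep the error caused by a kink from spreading. Let $T_k$ be the Chebyshev polynomials. For $p\in\mathbb N$, let $\mathcal G_p$ be the $n$-fold product of the nodes $\cos\frac{(2j-1)\pi}{10p}$, $j=1,\dots,5p$. Define
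$$D_p(s,t):=1+2\sum_{k=1}^{6p-1}\min\Big\{1,2-\frac{k}{3p}\Big\}T_k(s)T_k(t),$$
$$\mathcal F_pg(x):=\frac1{(5p)^n}\sum_{y\in\mathcal G_p}g(y)\Big(1-\frac{|x-y|^2}{4n}\Big)^p\prod_{j=1}^nD_p(x_j,y_j).\tag{4}$$
The polynomial $\mathcal F_pg$ has degree less than $8p$ in each variable. This way of localizing a reproducing kernel follows Mhaskar and Prestin [15].

**Proposition 1.** Let $g$ be bounded on $\mathbb B$ and $\Lambda:=3^n$. Then $\|\mathcal F_pg\|_\infty\le\Lambda\|g\|_\infty$, and the following hold.

i) For $x\in\mathbb B$ and $\delta>0$,
$$|\mathcal F_pg(x)|\le\Lambda\Big(\sup_{|y-x|\le\delta}|g(y)|+e^{-p\delta^2/(4n)}\|g\|_\infty\Big).$$

ii) If $g$ is analytic near a compact set $K\subset\operatorname{int}\mathbb B$, then $|\mathcal F_pg-g|\le Ce^{-\theta p}$ on $K$ for some $C,\theta>0$.

*Proof.* Averaging over the nodes is Gauss–Chebyshev quadrature, which is exact up to degree $10p-1$. Hence $D_p$ reproduces polynomials of degree at most $3p$. It is twice one Fejér kernel minus another, and both are nonnegative with node average one. The node average of $|D_p(s,\cdot)|$ is therefore at most $3$. The middle factor in (4) lies between $0$ and $e^{-p|x-y|^2/(4n)}$, which gives the norm bound and i).

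That factor has degree $2p$ in $y$ and equals one at $y=x$. Thus $\mathcal F_p$ reproduces polynomials of degree at most $p$. By Cauchy's estimates, there are $C,\delta>0$ and $\varrho>1$ such that the degree-$k$ Taylor polynomial $P$ of $g$ at any $x\in K$ satisfies $|g-P|\le C2^{-k}$ within distance $\delta$ of $x$, and $|P|\le C\varrho^k$ on $\mathbb B$. Choose $\sigma\in(0,1]$ with $\sigma\ln\varrho\le\delta^2/(8n)$. Applying i) to $g-P$ with $k=\lfloor\sigma p\rfloor$ gives ii). ∎

Training uses two ingredients. The first is a local approximant $V_{\rm loc}$ on a neighborhood $\Omega\subset\mathbb X$ of the origin, for instance from Al'brekht's method [3]. The second is a coarse polynomial $L$ such that, for a tolerance $\tau>0$ and a neighborhood $\mathcal O\subset\mathbb X$ of $\mathbb X_f$,
$$L\ge\bar V-\tau\ \text{ on }\mathbb X,\qquad L\le\bar V+\tau\ \text{ on }\mathcal O.\tag{5}$$
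Any uniform $\tau$-approximation of $\bar V$ qualifies.

Let $\mathcal TW(x):=\min\{l(x,u)+W(f(x,u)):u\in\mathbb U,\ f(x,u)\in\mathbb X\}$, with value $\infty$ if there is no such input or if $x\notin\mathbb X$. Starting from $\hat V_0=L$, iterate
$$\tilde V_i:=\begin{cases}V_{\rm loc}&\text{on }\Omega,\\ \mathcal T\hat V_i&\text{elsewhere,}\end{cases}\qquad \hat V_{i+1}:=L+\mathcal F_p\operatorname{sat}_\tau(\tilde V_i-L),\tag{6}$$
where $\operatorname{sat}_\tau$ clips to $[-\tau,\tau]$. The terminal cost is
$$V_f(x):=\hat V_i(x)-\hat V_i(0)-\nabla\hat V_i(0)^\top x.\tag{7}$$
Limiting an accurate correction around a coarse solution is an idea from filtered schemes [16]. Propagating a Taylor solution outward is also the basis of the patchy method [17].

### B. Preliminary Regularity Analysis

**Proposition 2.** Let Assumption 1 hold. Let $z^j$ be trajectories whose initial states tend to $x$, with $\limsup_jJ(z^j)\le V(x)<\infty$. Then a subsequence converges in $\ell^2$ to an optimal trajectory from $x$.

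*Proof.* A subsequence converges termwise to a trajectory $z$. By Fatou's lemma, $z$ is optimal and $J(z^j)\to J(z)$. The tails of the cost sums are therefore uniformly small. By Assumption 1, so are the $\ell^2$ tails. ∎

Under Assumption 3, the optimal trajectories from $\mathbb X_\beta$ thus form a compact, shift-invariant subset of $\ell^2$. In particular, they tend to zero uniformly, and $\mathbb X_f$ is compact.

**Proposition 3.** Under Assumptions 1–3, $V$ is analytic on a neighborhood of $\mathbb X_f$.

The proof is in the appendix. Its main point is that two optimal trajectories which share $\nu$ unconstrained, controllable steps must share their costate, and so cannot separate afterwards.

## III. Stability and Performance Analysis

The first result separates two requirements on the terminal cost. Accuracy is needed only near $\mathbb X_f$. Elsewhere, a one-sided bound with a fixed margin suffices.

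**Proposition 4.** Let Assumptions 1–3 hold. There is $\gamma\ge1$ and, for each neighborhood $\mathcal N\subset\mathbb X$ of $\mathbb X_f$, a margin $\Delta>0$ with the following property. Suppose that $0\le c\le\Delta$ and
$$V_f\ge\bar V-\Delta\ \text{ on }\mathbb X,\qquad (1-c)V\le V_f\le(1+c)V\ \text{ on }\mathcal N.\tag{8}$$
Then, for all $N\ge\underline N$, the set $\mathbb X_\beta$ is invariant under $\kappa_N$, the origin is exponentially stable on it, and
$$|\mathcal V_N-V|\le cV,\qquad J(\cdot,\kappa_N)\le(1+8\gamma c)V\qquad\text{on }\mathbb X_\beta.$$

*Proof.* The function $V$ is analytic near its minimum at zero and bounded on $\mathbb X_\beta$. Hence $V(x)\le\gamma\alpha|x|^2$ on $\mathbb X_\beta$ for some $\gamma\ge1$. By Proposition 2, there is $\Delta_0\in(0,1)$ such that every trajectory from $x\in\mathbb X_\beta$ of cost at most $V(x)+\Delta_0$ has $x(k)\in\mathcal N$ for all $k\ge\underline N$. Put $\Delta:=\min\{\Delta_0/(1+\beta),1/(8\gamma)\}$.

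An optimal trajectory is feasible in (2), so $\mathcal V_N(x)\le(1+c)V(x)$. Let $S$ and $y$ be the running cost and terminal state of a minimizer of (2). Then
$$S+\bar V(y)\le V(x)+\Delta_0<\beta+1.$$
Thus $\bar V(y)=V(y)$, and appending an optimal tail shows that $y\in\mathcal N$. Writing $x^+=f(x,\kappa_N(x))$, it follows that
$$\mathcal V_N(x)\ge(1-c)\big(S+V(y)\big)\ge(1-c)\big(l(x,\kappa_N(x))+V(x^+)\big)\ge(1-c)V(x).$$
Since $(1+c)/(1-c)\le1+4c$, this gives the relaxed dynamic programming inequality [18]
$$V(x^+)\le V(x)-(1-4\gamma c)\,l(x,\kappa_N(x)).$$
Here $4\gamma c\le\frac12$. Invariance and exponential stability follow, and summation gives the cost bound. ∎

**Theorem 1 (exact optimality).** Under Assumptions 1–3, there is a positive definite $V_f\in C^\infty(\mathbb R^n)$ such that, for every $N\ge\underline N$, the controller is exponentially stabilizing on $\mathbb X_\beta$ and
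$$J(x,\kappa_N)=\mathcal V_N(x)=V(x)\qquad\text{for all }x\in\mathbb X_\beta.$$

*Proof.* Take a smooth cutoff $\chi$ with values in $[0,1]$ that equals one near $\mathbb X_f$. By Proposition 3, its support can be chosen in an open set where $V$ is analytic and less than $\beta+1$. Then $V_f=\chi V+(1-\chi)(\beta+1)$ satisfies (8) with $c=0$. ∎

This construction uses $V$ and $\mathbb X_f$. The iteration (6) approaches the same performance without locating $\mathbb X_f$ or the kinks.

**Theorem 2 (exponentially accurate training).** Let Assumptions 1–3 hold and fix $\Omega$ and $\mathcal O$. There are $\tau_0>0$ and $\mathcal I\in\mathbb N$ such that, for each $\tau\in(0,\tau_0]$ and each polynomial $L$ satisfying (5), there are $C,\theta>0$ with the following property. If $|V_{\rm loc}-V|\le\eta$ on $\Omega$ and
$$\varepsilon:=Cp^4\big(\eta+e^{-\theta p}\big)\le1,$$
then, for all $i\ge\mathcal I$ and $N\ge\underline N$, the controller with terminal cost (7) is exponentially stabilizing on $\mathbb X_\beta$ and
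$$J(x,\kappa_N)\le(1+\varepsilon)V(x)\qquad\text{for all }x\in\mathbb X_\beta.$$
These terminal costs are bounded on $\mathbb B$ uniformly in $p$ and $i$.

The proof is in the appendix. Both ingredients always exist. For $L$, take a Weierstrass approximant of the function in Theorem 1, with $\mathcal O\subset\{\chi=1\}$. For $V_{\rm loc}$, take the degree-$p$ Taylor polynomial of $V$ on a small $\Omega$, so that $\eta=O(2^{-p})$. Since $L$ and $\mathcal I$ do not depend on $p$, a loss $\varepsilon$ then requires $O(\log^n(1/\varepsilon))$ weights and one-step minimizations.

**Remark 2.** Suppose that $\mathbb X=\mathbb B$ and that $l^*:=\min_ul(\cdot,u)$ exceeds $\beta+1$ on $\partial\mathbb X$. Then $L$ can also be trained from samples. The iterates of $W\mapsto\min\{\mathcal TW,\beta+1\}$ from $\min\{l^*,\beta+1\}$ equal $\beta+1$ on $\partial\mathbb X$, are therefore continuous, and increase to $\bar V$. The limit is continuous, because the inputs of a trajectory of cost below $\beta+1$ also steer nearby states admissibly to a neighborhood of zero. Convergence is thus uniform by Dini's theorem. The update is nonexpansive, so finitely many updates, each followed by a Bernstein approximation of sufficiently high fixed degree, yield (5).

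The next result shows that the horizon in both theorems cannot be shortened, whatever training method is used.

**Theorem 3 (sharpness).** Let (1) be feedback linearizable with index $\nu\ge2$. There are $l,\mathbb X,\mathbb U,\beta$ satisfying Assumptions 1–3 with $N_0=0$ and this $\nu$, and there is $c_0>0$, such that
$$\sup_{x\in\mathbb X_\beta}\big(J(x,\kappa_N)-V(x)\big)\ \ge\ c_0\big(1+\|V_f\|_{C^2(\mathbb X)}\big)^{-6}\tag{9}$$
for all $1\le N<\nu$, all $V_f\in C^2$, and every choice of minimizers in (2).

The proof is in the appendix. The bound concerns the actual closed-loop cost, and $V_f$ need not resemble $V$. By Markov's inequality, polynomials of degree $p$ that are uniformly bounded on $\mathbb B$ have $C^2$ norm $O(p^4)$. For the problem of Theorem 3, the results therefore combine as follows.

| Terminal cost | $N<\nu$ | $N\ge\nu$ |
|---|---|---|
| Smooth | always a positive loss | zero loss attained |
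| Uniformly bounded polynomial of degree $p$ | loss at least $c\,p^{-24}$ | loss $O(e^{-\theta p})$ attained |

In this problem $V$ has a kink. The exponential rate therefore cannot come from uniform approximation of $V$ on $\mathbb X_\beta$.

> **Algorithm 1: Cost approximation and controller tuning.**
>
> *Offline.* Input: $f$, $l$, $(L,\tau)$, $(V_{\rm loc},\Omega)$ and $p$.
> 1. Set $\hat V_0=L$.
> 2. Evaluate $\tilde V_i$ on $\mathcal G_p$ and form $\hat V_{i+1}$ by (6). Repeat at least $\mathcal I$ times.
> 3. Return $V_f$ from (7).
>
> *Online.* Solve (2) with any $N\ge N_0+\nu$.

## IV. Case Study

This section verifies the assumptions analytically. Consider a fully actuated mechanical system with position $\rho$ and velocity $v$,
$$\rho^+=\rho+\Delta t\,v,\qquad v^+=v+\Delta t\,\big(a(\rho,v)+g(\rho)u\big),$$
where $a,g$ are analytic, $a(0)=0$, and $g$ is invertible. It is feedback linearizable with $\nu=2$. For $l=Q(x)+u^\top Ru$, eliminating $\lambda^+$ from (3) leaves
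$$\big(I+\Delta t\,\partial_va-\Delta t^2\,\partial_\rho(a+gu)\big)^\top g^{-\top}Ru=\text{const}.$$
For small $\Delta t$, the left side is a $C^1$-small perturbation of an invertible linear map on the convex hull of $\mathbb U$. Assumption 2 then holds for every $Q$.

The orbital rendezvous problem of [1] has $g=I$, $\Delta t=0.05$, $\mathbb X=[-0.5,0.5]^4$ and $\mathbb U=[-2,2]^2$. There $\|\partial_va\|=2$. The matrix $\partial_\rho a$ is symmetric with eigenvalues $1-r^{-3}$ and $1+2r^{-3}$, where the orbital radius satisfies $r\ge0.5$. Since $2\Delta t+17\Delta t^2<1$, Assumption 2 holds on all of $\mathbb X$.

Two prediction steps beyond the last active constraint therefore suffice on any level set where $V$ is continuous. For the cost $5|x|^2+|u|^2$ of [1], $N_0=0$ holds at least for $\beta<1.25$. These conclusions persist if a nonnegative analytic penalty vanishing at the origin, such as a nonconvex keep-out term, is added to $Q$. They concern sufficiently high degrees and do not certify the cubic approximant used in [1].

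## V. Conclusion

Under Assumptions 1–3, a horizon of $N_0+\nu$ steps makes the kinks of the optimal cost irrelevant to terminal cost design. A smooth terminal cost is then exactly optimal, and trained polynomials converge exponentially in closed loop. For feedback linearizable plants without active constraints, the controllability index is the least horizon for which this holds for all admissible problems. The constants in Theorem 2 are not explicit, the sample count remains exponential in $n$, and all minimizations are assumed global. Whether all $N_0$ additional steps are necessary is left open.

## Appendix

### Proof of Proposition 3

*Step 1: local parametrization.* Let $z\in\ell^2$ be a trajectory in the interior of the constraints. Its values lie in a compact subset of that interior. On a complex neighborhood of this subset, $|f(w)|\le C|w|$ and $|l(w)|\le C|w|^2$. Hence $J$ and
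$$E(z):=\big(-x(0),\,(f(x(k),u(k))-x(k+1))_{k\ge0}\big)$$
extend to bounded holomorphic maps on an $\ell^2$ ball around $z$.

Assumption 3, applied to the zero trajectory, provides $F$ such that $A+BF$ is Schur stable, where $(A,B)$ is the linearization at zero. Since $A_k+B_kF\to A+BF$, the corresponding time-varying recursion is exponentially stable. The derivative of $z\mapsto(E(z),u-Fx)$ is therefore an isomorphism. Nearby trajectories are thus parametrized analytically by $x(0)$ and $v=u-Fx\in\ell^2$. Write their cost as $\mathcal J(x(0),v)$.

Suppose that $z$ is optimal. Then $V$ is upper semicontinuous, and hence continuous, at $x(0)$. Since $DE(z)$ is onto, there are multipliers $(\lambda_k)\in\ell^2$ with
$$\nabla_{(x,u)}H(x(k),u(k),\lambda_{k+1})=(\lambda_k,0).\tag{10}$$
Let $H_k''$ be the Hessian of $H$ in $(x,u)$ at these arguments. Under the parametrization, $\mathcal J_{vv}$ corresponds to the form
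$$\mathcal Q(\zeta)=\sum_k\zeta_k^\top H_k''\zeta_k\quad\text{on }\ker DE(z),$$
which is nonnegative.

*Step 2: uniqueness.* Let $y\in\mathbb X_f$. After a time shift, $y=x(\nu)$ on an interior optimal trajectory $z$ whose linearization is controllable on the first $\nu$ steps. Controllability means that
$$[A_k\ B_k]^\top d_{k+1}=(d_k,0)\ \text{ for }0\le k<\nu\quad\Longrightarrow\quad d_\nu=0.\tag{11}$$
Replace the tail of $z$ by any other optimal trajectory from $y$. The result is optimal, and it is interior by Assumption 3. The difference of the two multiplier sequences satisfies the premise of (11), so they agree at time $\nu$. By (10) and Assumption 2, all later inputs and multipliers agree too. The tail $z'$ of $z$ is thus the only optimal trajectory from $y$.

*Step 3: nondegeneracy.* Let $\zeta\in\ker DE(z')$ have zero second variation. Extend it by zero to the times $k<\nu$. Then $\mathcal Q(\zeta)=0$, and nonnegativity puts $\zeta$ in the kernel of $\mathcal Q$. Surjectivity of $DE(z)$ gives $(\pi_k)\in\ell^2$ with
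$$H_k''\zeta_k+[A_k\ B_k]^\top\pi_{k+1}=(\pi_k,0).$$
By (11), $\pi_\nu=0$. The state part of $\zeta_\nu$ also vanishes. Nonsingularity in Assumption 2 then shows that its input part and $\pi_{\nu+1}$ vanish. By induction, $\zeta=0$.

The second variation at $z'$ is therefore positive definite. Since $H_k''\to\nabla^2l(0,0)\succ0$, it differs from a coercive form by one of finite rank. Hence it is coercive.

*Step 4: analyticity.* By the analytic implicit function theorem at $z'$, the equation $\mathcal J_v(x,v)=0$ has a locally unique analytic solution $v(x)$ for $x$ near $y$. As $x\to y$, all optimal trajectories from $x$ tend to $z'$ in $\ell^2$, by Steps 1–2 and Proposition 2. They must therefore correspond to $v(x)$. Thus $V(x)=\mathcal J(x,v(x))$ near $y$. ∎

### Proof of Theorem 2

*Step 1: choice of neighborhoods.* Let $K_j$ consist of the states at times $k\ge\underline N+j$ on optimal trajectories from $\mathbb X_\beta$. These sets are compact and decreasing, with $K_0=\mathbb X_f$. Optimal steps lead from $K_j$ into $K_{j+1}$, and $K_M\subset\operatorname{int}\Omega$ for some $M$. Write $K^\delta$ for the closed $\delta$-neighborhood of $K$.

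Choose $\delta_M>0$ such that $K_M^{2\delta_M}\subset\Omega$, $K_0^{2\delta_M}\subset\mathcal O$, and $V$ is analytic and at most $\beta+\frac12$ near $K_0^{2\delta_M}$. Applying Proposition 2 for $j=M-1,\dots,0$ gives $0<\delta_0\le\dots\le\delta_M$ and $\Delta_1\in(0,\frac12)$ such that, for $y\in K_j^{2\delta_j}$ and $u\in\mathbb U$,
$$l(y,u)+V(f(y,u))\le V(y)+\Delta_1\quad\Longrightarrow\quad f(y,u)\in K_{j+1}^{\delta_{j+1}}.\tag{12}$$
Take $\Delta$ from Proposition 4 for $\mathcal N=K_0^{\delta_0}$, and set
$$\tau_0:=\frac{\min\{\Delta,\Delta_1\}}{2(\Lambda+1)},\qquad\mathcal I:=M+1,\qquad\tau':=(\Lambda+1)\tau.$$
Clipping gives $|\hat V_i-L|\le\Lambda\tau$ on $\mathbb B$. Hence, for all $i$,
$$\hat V_i\ge\bar V-\tau'\ \text{ on }\mathbb X,\qquad|\hat V_i-V|\le\tau'\ \text{ on }K_0^{2\delta_M}.\tag{13}$$

*Step 2: error propagation.* Let $e_{i,j}$ be the maximum of $|\hat V_i-V|$ on $K_j^{\delta_j}$, and put $e_{i,M+1}:=0$. For $j<M$ and $y\in K_j^{2\delta_j}$, an optimal input gives
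$$\mathcal T\hat V_i(y)\le V(y)+e_{i,j+1}\le V(y)+\tau'.$$
By (13), an input attaining $\mathcal T\hat V_i(y)$ then satisfies
$$l(y,u)+\bar V(f(y,u))\le V(y)+2\tau'<\beta+1.$$
So (12) applies to it, and $\mathcal T\hat V_i(y)\ge V(y)-e_{i,j+1}$. Together with the bound on $\Omega$, this yields
$$|\tilde V_i-V|\le\eta+e_{i,j+1}\quad\text{on }K_j^{2\delta_j},\qquad0\le j\le M.$$

Put $g_i=\operatorname{sat}_\tau(\tilde V_i-L)$ and $g=\operatorname{sat}_\tau(V-L)$. Near $K_0^{\delta_M}$, the function $g$ equals $V-L$ and is analytic, and
$$\hat V_{i+1}-V=\mathcal F_p(g_i-g)+(\mathcal F_pg-g).$$
Clipping is nonexpansive and $\|g_i-g\|_\infty\le2\tau$. Proposition 1 therefore gives
$$e_{i+1,j}\le\Lambda(\eta+e_{i,j+1})+Ce^{-\theta p}.$$
Using this inequality $M+1$ times shows that $e_{i,0}\le C(\eta+e^{-\theta p})$ for all $i\ge\mathcal I$.

*Step 3: relative error.* Assume without loss of generality that $\theta\le\ln2$. Take a cube in $\mathcal N$, centered at zero, on which the Taylor polynomials $P_p$ of $V$ converge in $C^2$ at rate $O(2^{-p})$. Markov's inequality for $\hat V_i-P_p$ bounds the $C^2$ norm of $\hat V_i-V$ on this cube by $c':=Cp^4(\eta+e^{-\theta p})$.

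Since $V(0)=0$ and $\nabla V(0)=0$, the affine correction in (7) is $O(c')$ on $\mathbb B$, and $|V_f-V|\le Cc'|x|^2$ on the cube. Outside the cube, $V$ is bounded away from zero. Thus
$$|V_f-V|\le Cc'V\ \text{ on }\mathcal N,\qquad V_f\ge\bar V-\Delta/2-Cc'\ \text{ on }\mathbb X.$$
If the constant in $\varepsilon$ is large enough, $\varepsilon\le1$ implies (8) with $8\gamma c\le\varepsilon$. Proposition 4 gives stability and the cost bound. Boundedness follows from $|V_f-L|\le\Lambda\tau+Cc'$. ∎

### Proof of Theorem 3

The proof finds pairs of nearby states at which a nearly optimal controller must make nearly identical predictions, while the slopes of $\mathcal V_N$ differ by a fixed amount on average. Only large curvature of $V_f$ allows both.

*Step 0: normal form.* By Brunovský's theorem [19] and a further linear feedback, the plant is locally equivalent to $m$ decoupled registers
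$$(x_1,\dots,x_{n'})\mapsto(x_2,\dots,x_{n'},x_1+u),$$
the longest of which has length $\nu$. The problem is built in these coordinates, with $\mathbb X=[-r,r]^n$ and a redundant input constraint.

It transfers to the original plant as follows. Fix a small ball $\mathbb U$ and multiply $(\phi,\psi)$ by a large constant. Every transition within the cube then lies in the domain of the transformation and uses an input in $\operatorname{int}\mathbb U$. The $C^2$ norms change by bounded factors. If costates are transformed as covectors, equation (3) is only multiplied by an invertible matrix, so the assumptions carry over.

First let $m=1$, so that $n=\nu$. Put
$$l(x,u)=\sum_{j=1}^nq(x_j)+x_1^2x_n^2+u^2,\qquad q(s)=s^2+\sin^22s.$$
Writing $x(k)=(s_{k+1},\dots,s_{k+n})$ gives
$$J=\sum_{k\ge1}\Big[\min\{k,n\}\,q(s_k)+(s_{k+n}-s_k)^2+s_k^2s_{k+n-1}^2\Big].\tag{14}$$
Setting all entries in one residue class modulo $n$ to zero does not increase $J$.

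*Step 1: a state with two optimal trajectories.* Ignore the constraints for now. From $x=(0,\dots,0,\zeta)$, only the entries $a_i=s_{(i+1)n}$ matter. The optimal cost $v(\zeta)$ is the minimum of
$$S(a)=\sum_{i\ge0}\big[nq(a_i)+(a_{i+1}-a_i)^2\big],\qquad a_0=\zeta.$$
Bounded cost implies bounded entries, so the argument of Proposition 2 applies, and $v$ is continuous. Minimizers satisfy
$$2a_{i+1}=nq'(a_i)+4a_i-2a_{i-1},\qquad nq''(a_i)+4\ge0\qquad(i\ge1).\tag{15}$$
In particular, they are determined by $(a_0,a_1)$.

For $\zeta>0$ they are positive. Indeed, $|a|$ is also a minimizer, and by (15) a zero of $|a|$ would propagate back to $a_0$. A sign change would then make $|a|$ strictly cheaper.

Suppose $a_1$ were unique for every $\zeta>0$. It would then be continuous in $\zeta$ and tend to zero with $\zeta$. It would also be unbounded, since $2\zeta\le nq'(a_1)+4a_1$. So it would take the value $\pi/4$, where $nq''+4=4-6n<0$, contradicting (15).

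Hence $a_1$ is not unique at some $\zeta^*>0$, and $v$ has a kink there. Let $a^-$ and $a^+$ be the minimizers with the smallest and largest $a_1$. The lattice inequality $S(a\vee a')+S(a\wedge a')\le S(a)+S(a')$, standard in Aubry–Mather theory [14], shows that $a^+\vee a^-$ is a minimizer. It shares its first two entries with $a^+$ and so equals $a^+$. Thus
$$a^+\ge a^->0,\qquad a_1^+>a_1^-.$$

Set $\beta=v(\zeta^*)+1$ and $r=\sqrt\beta+1$. Trajectories of cost at most $\beta$ do not touch the constraints. Assumptions 1–3 therefore hold with $N_0=0$. Below, $C$ denotes constants independent of $V_f$ and of the small parameter $t>0$.

*Step 2: sensitivity to the first coordinate.* Put $D(y)=V(t,y)-V(0,y)$ for $y=(x_2,\dots,x_n)$. First take $y=(0,\dots,0,\zeta)$ with $\zeta$ near $\zeta^*$, and write $D(\zeta)$. Only $a$ and the entries $d_i=s_{in+1}$ matter, and (14) becomes $S(a)+G(a,d)$ with $G\ge\|d\|^2$.

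Replacing $q(d_i)$ by $5d_i^2$ in $G$ gives a quadratic form $G_0(a,\cdot)$ with $0\le G_0-G\le C\|d\|^4$. Define
$$\Gamma(a)=\min\{G_0(a,d):d_0=1\},$$
which is continuous on $\ell^2$. Its minimizer has $d_1\ne0$. Otherwise the minimizer would be $(1,0,0,\dots)$, where $\partial G_0/\partial d_1=-2$. Moreover, $G_0$ is nondecreasing in each $a_i^2$ and contains the term $a_1^2d_1^2$. Consequently,
$$\sigma:=\Gamma(a^+)-\Gamma(a^-)>0.$$

The choice $d=(t,0,0,\dots)$ shows that $D(\zeta)\le Ct^2$. Optimal sequences from $(t,y)$ therefore satisfy $\|d\|^2\le Ct^2$ and $S(a)\le v(\zeta)+Ct^2$.

Let $a$ be any sequence with the latter property for $\zeta=\zeta^*\pm h$, $h>0$. Let $\check a$ arise from it by resetting $a_0$ to $\zeta^*$. Comparison with the sequence $(\zeta,a_1^\pm,a_2^\pm,\dots)$ gives
$$0\le S(\check a)-v(\zeta^*)\le\pm2h(a_1-a_1^\pm)+Ct^2.$$
As $h\to0$ and $t^2/h\to0$, every limit point of $a$ is thus a minimizer with $\pm(a_1-a_1^\pm)\ge0$. Hence $a\to a^\pm$ in $\ell^2$, and
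$$D(\zeta^*+h)\ge t^2\big(\Gamma(a^+)-o(1)\big),\qquad D(\zeta^*-h)\le t^2\big(\Gamma(a^-)+o(1)\big).$$
There is therefore a constant $M$ such that, for $h=Mt^2$ and all small $t$,
$$D(\zeta^*+h)-D(\zeta^*-h)\ge\sigma t^2/2.\tag{16}$$

Let $Y=[0,t^2]^{n-2}\times[\zeta^*-h,\zeta^*+h]$. By (14), raising $x_2,\dots,x_{n-1}$ from zero to values in $[0,t^2]$ changes $V$ by an amount in $[0,Ct^4]$. So $D(y)=D(x_n)+O(t^4)$ on $Y$. For small $t$, also $[0,t]\times Y\subset\mathbb X_\beta$.

*Step 3: consequences of a small loss.* Suppose that the left side of (9) is at most $t^6$. On $[0,t]\times Y$, the closed-loop cost is then at most $v(x_n)+Ct^2$. By (14), it is at least $v(x_n)+\kappa_N(x)^2$. Hence $|\kappa_N|\le Ct$ there.

Fix $y\in Y$ and put $\omega(\xi)=\xi+\kappa_N(\xi,y)$. After subtracting $l((\xi,y),0)+\xi^2$, both $V(\xi,y)$ and $\mathcal V_N(\xi,y)$ have the form
$$\min_{|w|\le r}\,[-2\xi w+\varphi(w)],$$
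each with its own $\varphi$. The point $\omega(\xi)$ attains both minima up to $t^6$. For $\xi<\xi'$, the increments of both minima therefore lie in
$$\big[-2\omega(\xi')(\xi'-\xi)-t^6,\ -2\omega(\xi)(\xi'-\xi)+t^6\big].$$
Sum over $k=\lceil t^{-2}\rceil$ equal subintervals of $[0,t]$. For $\hat D(y):=\mathcal V_N(t,y)-\mathcal V_N(0,y)$, this gives
$$|\hat D(y)-D(y)|\le\frac{2t}{k}|\omega(t)-\omega(0)|+2kt^6\le Ct^4.\tag{17}$$

*Step 4: curvature.* Write $\partial_k=\partial/\partial x_k$ and $\Theta=1+\|V_f\|_{C^2(\mathbb X)}$. Problem (2) has the form
$$\mathcal V_N(x)=\min_{w\in[-r,r]^N}\Phi(x,w),\qquad w_k=s_{n+k}.$$
In particular, $\hat D$ is Lipschitz. By (16) and (17), for small $t$,
$$\operatorname{mean}_Y\partial_n\hat D\ge\frac{\sigma}{8M}.\tag{18}$$

Let $2\le k\le N$, so that $k<n$. The coordinate $x_k$ does not occur in the terminal state. Thus $\mathcal V_N$ is Lipschitz and semiconcave in $x_k$, with constants independent of $V_f$. On each $x_k$-segment of $Y$, the supremum and total variation of $\partial_k\hat D$ are therefore at most $C$. By Step 2 and (17), $\hat D$ oscillates by at most $Ct^4$ on the segment. Integration by parts gives $\int(\partial_k\hat D)^2\,dx_k\le Ct^4$. The segment has length $t^2$, so
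$$\operatorname{mean}_Y|\partial_k\hat D|\le Ct.\tag{19}$$

For almost every $y\in Y$, both $\mathcal V_N(0,\cdot)$ and $\mathcal V_N(t,\cdot)$ are differentiable at $y$. Their gradients equal $\nabla_y\Phi$ at the selected minimizers $w$ and $w'$. Step 3 gives $|w_1-w_1'|\le Ct$. For $2\le k\le N$,
$$\partial_k\Phi=-2w_k+\Psi_k(x,w_1,\dots,w_{k-1}),$$
where $\Psi_k$ is smooth and independent of $V_f$. By induction,
$$|w-w'|\le C\Big(t+\sum_{k=2}^N|\partial_k\hat D(y)|\Big).$$
Since $\partial_n\Phi$ is Lipschitz with constant $C\Theta$, also $|\partial_n\hat D(y)|\le C\Theta(t+|w-w'|)$. Averaging over $Y$ and using (18) and (19) yields
$$\frac{\sigma}{8M}\le C\Theta t.$$
This is false for $t=c_1/\Theta$, where $c_1>0$ is sufficiently small and independent of $V_f$. The loss therefore exceeds $c_1^6\Theta^{-6}$, which proves (9) for $m=1$.

*Step 5: several inputs.* Use the construction on a longest register. Give each other register the cost $|x|^2+u^2$, and include its initial coordinates in $y$, with range $[0,t^2]$. These registers add $O(t^4)$ to $V$ and leave $D$ unchanged. In Step 3, their inputs are absorbed into $\varphi$.

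In such a register, of length $n'$, the entries $s_k$ with $k\le N$ do not occur in the terminal state. For $k\le\min\{n',N\}$, the derivative of $\Phi$ with respect to $s_k$ determines $s_{k+n'}$ as in Step 4, and (19) holds for this coordinate. For $n'<k\le N$, minimization over $s_k$ gives
$$(n'+2)s_k=s_{k-n'}+s_{k+n'},$$
because this value of $s_k$ lies in $(-r,r)$. This relation determines the remaining predicted entries linearly. The mean of $|w-w'|$ is again at most $Ct$, and Step 4 concludes as before. ∎
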